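# How Many Lanes Must Change Hands? The Limiting Savings Curve for Carrier Collaboration on Balanced Random Networks

Claude

*Autonomous unpublished manuscript*

Truckload carriers exchange lanes to obtain some of the repositioning savings of a merger. We determine how much can be saved with a given number of exchanges. We consider a fixed number of carriers with identical Euclidean costs and of the order of $n$ lanes each. A carrier's origins and destinations are drawn independently from its own smooth positive density on a square. When $n^\alpha$ lanes may change hands, we find the exact first-order asymptotics of the minimum empty mileage for every $\alpha\in[0,1]$. For two statistically identical carriers and $1/2\le\alpha\le1$, it is $\sqrt{3/2-\alpha}$ times the stand-alone empty mileage. For $1/2<\alpha<1$, the limit is attained by bilateral exchanges of bundles that each carrier assembles from its own lanes and the publicly known demand distributions. No side payments are made, and with probability tending to one every exchange benefits both parties.

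**Key words:** carrier collaboration, lane exchanges, lane covering problem, random matching.

---

## 1. Introduction

A truck that delivers a load usually has to travel empty to its next pickup. A large carrier travels empty less per load than a small one, because surpluses and shortages of trucks partly cancel within its network. Independent carriers can obtain the same cancellation by exchanging lanes.

Özener, Ergun, and Savelsbergh (2011) propose four mechanisms in which two carriers repeatedly swap one lane for another. In their first set of experiments, on random instances in a square, the mechanisms with information sharing realize 90% and 95% of the possible savings. Those without it realize 26% and 30%.

Every exchanged lane, however, places a customer's freight on a competitor's truck. It is therefore natural to ask how many lanes have to change hands. Do a few well-chosen exchanges deliver most of the value of a merger? And does choosing them well require knowledge of the other carrier's lanes?

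We answer both questions for large random planar networks in which costs are identical and each carrier's traffic is balanced on average. Suppose that $n^\alpha$ lanes may change hands, and let $\beta=\max\{2\alpha-1,0\}$. When the carriers draw their lanes from the same distribution, the answer to the first question is

$$(\text{minimum empty mileage})^2\sim(1-\beta)\,(\text{stand-alone empty mileage})^2+\beta\,(\text{merged empty mileage})^2 .$$

When the distributions differ, the same formula applies locally and is integrated over the region. Thus $\sqrt n$ exchanges yield a vanishing fraction of the savings of a merger, and nearly all of the savings requires $n^{1-o(1)}$ exchanges. This applies to every mechanism, including the four above.

The answer to the second question is no. For $1/2<\alpha<1$, the limit is attained when each carrier hands each partner a bundle that reproduces an agreed share of its own imbalance. The shares depend on the demand distributions but not on the realized lanes. The mechanism differs from those of Özener et al. in that carriers accept whole bundles rather than single lanes.

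Section 2 gives an example, and Section 3 discusses earlier work. Section 4 states the savings curve and proves the lower bound on empty mileage. Section 5 presents the mechanism that attains it. The main analytic lemma is proved in the appendix.

## 2. Sharing an Imbalance - An Example

Take two cities at distance one. Carrier A has eight loads on lane (1,2). Carrier B has one load on (1,2) and five on (2,1). Alone, they travel 8 and 4 units empty. A merged carrier travels 4 units empty.

Suppose that each carrier, without looking at the other, offers four loads whose net flow is half of its own. Carrier A offers four loads on (1,2). Carrier B offers one load on (1,2) and three on (2,1). After the exchange, loaded mileage is unchanged and each carrier travels 2 units empty, which matches the merger. Had each carrier given away its entire imbalance, the total would have remained 12.

In the plane there are imbalances at every scale. A zone of side $h$ has an imbalance of order $\sqrt n\,h$, so sharing the imbalances of all such zones takes about $\sqrt n/h$ lanes. A budget of $n^\alpha$ lanes therefore reaches down to $h=n^{-\beta/2}$. On a logarithmic axis, this is a fraction $\beta$ of the scales between the whole region and the spacing $n^{-1/2}$ of the endpoints. This heuristic explains the parameter $\beta$ in the results below.

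## 3. Literature Review

Two streams of work are relevant: carrier collaboration and random matching.

Ergun et al. (2007) introduce the lane covering problem. Özener et al. (2011) introduce its multi-carrier version (MCLCP), in which only some lanes may be reassigned, and evaluate exchange mechanisms computationally. Xu et al. (2017) design truthful, asymptotically efficient double auctions for bundles of lanes, which rely on bids and payments. Gansterer and Hartl (2018) survey the field. Exchanging proportional shares of independent risks is a classical idea in reinsurance (Borch 1960), and our mechanism implements it with indivisible lanes.

The empty mileage of one carrier with random lanes is a random bipartite matching cost. Ajtai et al. (1984) show that it has order $\sqrt{n\log n}$. Caracciolo et al. (2014) and Ambrosio et al. (2019) obtain the constant for quadratic cost by representing the imbalance as the divergence of a flux. For linear cost, Armegioiu et al. (2026) establish the constant on the torus, and Huang et al. (2026) treat a single uniform sample on the square. Del Barrio and Matrán (2013) show that the logarithm disappears when a fixed fraction of the points may be discarded.

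The closest work technically is Armegioiu et al. (2026). The reduction to a Gaussian martingale problem indexed by scale and angle is theirs, as is its combination with duality and the sharp truncation of Müller (1999). We claim no novelty for the existence of the single-carrier constant.

Our problem couples several matching problems through a budget, and the single-carrier results give only the two ends of its curve. For the points in between, we construct nearly optimal dual prices for all carriers simultaneously that are *uniformly close to each other*. We also construct a decentralized integral exchange that meets the resulting bound. To obtain the uniform control, we develop the martingale reduction in physical space and prove it in full.

## 4. Multi-Carrier Lane Covering with an Exchange Budget

Let $Q=[0,1]^2$ and fix $K\ge2$ carriers. Carrier $k$ has $n_k$ lanes, where $n_k/n\to w_k\in(0,\infty)$. All origins and destinations are independent. Those of Carrier $k$ have density $f_k/w_k$, where $f_k$ is smooth and strictly positive on $Q$. Loaded travel costs the Euclidean distance, and empty travel costs $\theta\in(0,1]$ times that distance.

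The *imbalance* of a set of lanes is the measure $\sum(\delta_{\rm destination}-\delta_{\rm origin})$. Let $\mu_k$ be the imbalance of Carrier $k$. For a signed measure $\sigma$ on $Q$, put

$$\|\sigma\|=\sup\Big\{\int p\,d\sigma:\ p\text{ is 1-Lipschitz},\ p(0)=0\Big\}.$$

Covering lanes by cycles amounts to matching destinations to origins. By transportation duality, the minimum empty mileage of a lane set with imbalance $\sigma$ is $\|\sigma\|$. Total loaded mileage does not depend on the assignment, so all savings come from empty mileage.

Let $R(s)$ be the minimum total empty mileage when at most $s$ lanes change carrier. Write

$$A_n=\sqrt{n\log n},\qquad G_\beta=\Big[(1-\beta)\Big(\sum_k\sqrt{f_k}\Big)^2+\beta\sum_kf_k\Big]^{1/2}.$$

Let $\kappa>0$ be the universal constant of Lemma 5. It cancels from every ratio of costs.

**Theorem 1.** *Suppose that $\log(1+s)/\log n\to\alpha\in[0,1]$, and let $\beta=\max\{2\alpha-1,0\}$. Then*

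$$\frac{R(s)}{A_n}\longrightarrow\kappa\int_QG_\beta\qquad\text{in }L^1 .$$

*The same limit holds for the optimal empty mileage of MCLCP when only the first $\min\{s,n_k\}$ lanes of each Carrier $k$ are exchangeable. The stand-alone and merged empty mileages have the limits given by $\beta=0$ and $\beta=1$, respectively.*

We prove the lower bound here and complete the proof in Section 5.3. Until then, fix $1/2<\alpha<1$ and put

$$r(t)=n^{-t/2},\qquad h=r(\beta),\qquad \varepsilon=r(1).$$

The letters $c,C$ denote positive constants independent of $n$.

We first split each imbalance into a coarse and a fine part. For $y\in Q$, let $y^0=y$ and let $y^1,\dots,y^8$ be its mirror images in the eight adjacent squares. Note that $|x-y^i|\ge|x-y|$ for $x\in Q$. For a kernel $g$ supported in the unit disc, define

$$g\star\sigma(x)=\int\sum_{i=0}^8g(x-y^i)\,d\sigma(y),\qquad x\in Q .$$

Fix a smooth nondecreasing function $\chi$ that equals 0 on $[0,1/2]$ and 1 on $[1,\infty)$. For $r\le 1$, let $S_r\sigma=g\star\sigma$ with $g(z)=\chi'(|z|/r)/(2\pi r|z|)$. Then $S_r\delta_y$ is a probability density on $Q$, bounded by $C/r^2$ and supported within distance $r$ of $y$.

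Write $\omega=\arg z$ and $e=(\cos\omega,\sin\omega)$. For $I=(t,t']\subset(0,1]$ and a smooth function $\varphi$ of the angle, set

$$\chi_I(v)=\chi\big(v/r(t')\big)-\chi\big(v/r(t)\big),\qquad g_{I,\varphi}(z)=\frac{\chi_I(|z|)\,\varphi(\omega)}{|z|}.$$

The *coarse* and *fine fluxes* of Carrier $l$ are

$$V_l^c=g_{(0,\beta],\,e/2\pi}\star\mu_l,\qquad V_l^f=g_{(\beta,1],\,e/2\pi}\star\mu_l .$$

By reflection symmetry they are tangent to $\partial Q$. Differentiation gives

$$\operatorname{div}V_l^c=(S_h-S_1)\mu_l,\qquad \operatorname{div}V_l^f=(S_\varepsilon-S_h)\mu_l. \tag{1}$$

**Lemma 1.**

*(a) If $\|g\|_2\le B$ and $\|g\|_\infty\le\sqrt n\,B$, then $\mathbb E|g\star\mu_l(x)|^q\le C_q(\sqrt n\,B)^q$ for all $q\ge2$ and $x\in Q$.*

*(b) $\mathbb E\|\mu_l-\operatorname{div}(V_l^c+V_l^f)\|=O(\sqrt n)$.*

*(c) The imbalance $\sigma$ of a predetermined list of $o(n)$ lanes satisfies $\mathbb E\|\sigma\|=o(A_n)$.*

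**Proof** The variable in (a) is a sum of $n_l$ independent centered terms, each bounded by $C\sqrt nB$ and of variance at most $CB^2$. Rosenthal's inequality gives the bound.

By (1), the measure in (b) is $(\mu_l-S_\varepsilon\mu_l)+S_1\mu_l$. The first term has norm at most $2n_l\varepsilon$, and (a) bounds the second.

For a list of $j$ lanes, the two fluxes have pointwise variance $O(j\log n)$. The same decomposition and the inequality $\|\operatorname{div}V\|\le\int|V|$ give $\mathbb E\|\sigma\|=O(\sqrt n+\sqrt{j\log n})$. □

The next lemma evaluates any mixture of the fluxes. Part (b) supplies the dual prices for the lower bound.

**Lemma 2.** *Let $b_l,d_l$ be smooth functions on $Q$ with $\sum_ld_l^2>0$ everywhere. Put*

$$V=\sum_l\big(b_lV_l^c+d_lV_l^f\big),\qquad \varrho=\Big[\beta\sum_lb_l^2f_l+(1-\beta)\sum_ld_l^2f_l\Big]^{1/2}.$$

*(a) $\|\operatorname{div}V\|/A_n\to\kappa\int\varrho$ in $L^1$.*

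*(b) Let $V^1,\dots,V^K$ be fields of this form, with corresponding functions $\varrho_1,\dots,\varrho_K$. Suppose that for each $l$ the ratio $b_l/\varrho$ is the same for all $K$ fields. For every $\delta>0$ there are random 1-Lipschitz functions $p_1,\dots,p_K$ and a deterministic constant $C_\delta$ such that*

$$\liminf_n\frac1{A_n}\mathbb E\int p_k\operatorname{div}V^k\ge\kappa\int\varrho_k-\delta,\qquad \sup_Q|p_k-p_1|\le C_\delta h .$$

**Proof** See the appendix. □

Define the *square-root shares*

$$\lambda_k=\frac{\sqrt{f_k}}{\sum_l\sqrt{f_l}} .$$

They satisfy

$$(1-\beta)f_k+\beta\lambda_k^2\sum_lf_l=\lambda_k^2G_\beta^2. \tag{2}$$

**Lemma 3.** $\liminf_n\mathbb E R(n^\alpha)/A_n\ge\kappa\int G_\beta$.

**Proof** Let $V^k=V_k^f+\lambda_k\sum_lV_l^c$. By (2), $\varrho_k=\lambda_kG_\beta$, so every ratio $b_l/\varrho$ equals $1/G_\beta$. Take the functions $p_k$ of Lemma 2(b).

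Consider any reassignment of at most $n^\alpha$ lanes, and let $\nu_k$ be the change in the imbalance of Carrier $k$. Then $\sum_k\nu_k=0$ and $\sum_k|\nu_k|(Q)\le4n^\alpha$. Put

$$\sigma_k=\operatorname{div}\Big(V_k^c-\lambda_k\sum_lV_l^c\Big),\qquad \Delta_k=\mu_k-\operatorname{div}(V_k^c+V_k^f).$$

Then $\mu_k+\nu_k=\operatorname{div}V^k+(\nu_k+\sigma_k)+\Delta_k$, and each term has total mass zero. Because $\sum_k(\nu_k+\sigma_k)=0$,

$$\sum_k\int p_k\,d(\nu_k+\sigma_k)=\sum_k\int(p_k-p_1)\,d(\nu_k+\sigma_k).$$

Testing $\mu_k+\nu_k$ against $p_k$ and minimizing over reassignments therefore gives

$$R(n^\alpha)\ge\sum_k\int p_k\operatorname{div}V^k-C_\delta h\Big(4n^\alpha+\sum_k\int|\sigma_k|\Big)-\sum_k\|\Delta_k\|.$$

We have $hn^\alpha=\sqrt n$. By (1) and Lemma 1, $\mathbb E\int|\sigma_k|=O(\sqrt n/h+A_n)$ and $\mathbb E\|\Delta_k\|=O(\sqrt n)$. The subtracted terms thus have expectation $O(\sqrt n)=o(A_n)$. Since $\sum_k\varrho_k=G_\beta$, letting $n\to\infty$ and then $\delta\to0$ proves the lemma. □

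## 5. Collaboration Without Information Sharing or Side Payments

### 5.1. Proportional Bundle Exchange

The carriers agree in advance on smooth functions $\lambda_{kl}:Q\to[0,1]$ with $\sum_k\lambda_{kl}=1$. Here $\lambda_{kl}$ is the share of Carrier $l$'s imbalance that Carrier $k$ is to bear.

Divide $Q$ into $Z=\lceil1/h\rceil^2$ equal square zones, numbered so that consecutive zones are adjacent. Let $m=\lceil n^\alpha\log n\rceil$. Call a lane *short* if its length is at most $1/4$ and *long* if its length is at least $3/4$. Fix an integer $C_0$ such that $C_0m$ lanes of any carrier contain, in expectation, at least $20m$ lanes of each kind.

**PBE:**

**Step 1:** For each partner $k$, Carrier $l$ sets aside a *core list* of $m$ lanes and a *padding list* of $C_0m$ lanes. These disjoint lists are taken from its first lanes in index order. Its remaining lanes are *committed*, and their imbalance is denoted by $\mu_l^\circ$.

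**Step 2:** For partner $k$, it computes $v_i=\int_{\text{zone }i}\lambda_{kl}\,d\mu_l^\circ$, their average $\bar v$, and the partial sums $c_i=\sum_{j\le i}(v_j-\bar v)$. Its targets are the integers $D_i=\lfloor c_i\rfloor-\lfloor c_{i-1}\rfloor$, which sum to zero.

**Step 3:** From the core list, it selects lanes whose arrivals minus departures in each zone $i$ equal $D_i$. It uses a deterministic maximum flow computation that sees only the targets and the zones of the endpoints. If no such selection exists, it selects nothing.

**Step 4:** It completes the selection to $10m$ lanes with short lanes from the padding list. It then replaces these by long lanes from that list, one at a time in index order, until the total length first reaches $5m$. If the list has fewer than $10m$ lanes of either kind, it instead completes the selection with the first lanes of the list.

**Step 5:** Each pair of carriers swaps the two bundles prepared for each other.

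Step 4 is well defined. The total length starts at no more than $(\sqrt2+5/2)m<5m$, and replacing all the short lanes would bring it to at least $27m/4$. In total, $O(n^\alpha\log n)$ lanes change hands.

### 5.2. Performance of the Mechanism

**Theorem 2.** *Let $1/2<\alpha<1$ and $\beta=2\alpha-1$. After PBE, the empty mileage of Carrier $k$, divided by $A_n$, converges in $L^1$ to*

$$\kappa\int_Q\Big[(1-\beta)f_k+\beta\sum_l\lambda_{kl}^2f_l\Big]^{1/2}.$$

*With probability tending to one, each swap changes the loaded mileage of each party by at most $\sqrt2$. If only a given set of pairs swap, the formula holds with the unused shares retained by their owners.*

For Carrier $l$, let $\pi_i$ be the probability density proportional to $f_l$ on zone $i$. Define $P_l\sigma=\sum_i\sigma(\text{zone }i)\,\pi_i$.

**Lemma 4.** *The imbalance $\sigma$ of the bundle that Carrier $l$ prepares for Carrier $k$ satisfies*

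$$\mathbb E\|\sigma-P_l(\lambda_{kl}\mu_l^\circ)\|=o(A_n).$$

**Proof** *Feasibility.* Each $v_i$ is a sum of independent centered terms bounded by one, with total variance $O(n/Z)$. By Bernstein's inequality, with probability at least $1-1/n$,

$$\max_i|D_i|\le C\sqrt{n\log n/Z}=o(m/Z).$$

By the feasibility theorem of Gale (1957) and flow integrality, the selection in Step 3 exists if, for every set $S$ of zones, at least $\sum_{i\in S}D_i$ lanes of the core list enter $S$ from outside. Let $j=\min\{|S|,Z-|S|\}\ge1$. Since the targets sum to zero, $\sum_{i\in S}D_i\le j\max_i|D_i|$.

The number of entering lanes is binomial with mean at least $cjm/Z$. It falls below half its mean with probability at most $\exp(-cjm/(8Z))$. There are at most $2Z^j$ sets for each $j$, and $m/Z$ grows polynomially in $n$. Hence Step 3 fails with probability $O(1/n)$. All imbalances involved have norm $O(n)$, so failure contributes $O(1)$ to the expectation.

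*Rounding.* On success, applying $P_l$ to the imbalance of the selected core lanes gives $\sum_iD_i\pi_i$. Summation by parts shows that

$$\sum_iD_i\pi_i-P_l(\lambda_{kl}\mu_l^\circ)=\sum_{i<Z}(\lfloor c_i\rfloor-c_i)(\pi_i-\pi_{i+1})-\bar v\sum_i\pi_i .$$

The first term has norm $O(\sqrt Z)$. The second has norm at most $\sqrt2\,|\int\lambda_{kl}\,d\mu_l^\circ|$, whose expectation is $O(\sqrt n)$.

*Positions within zones.* By Jensen's inequality, adding independent centered terms to a random sum cannot decrease its expected norm. Let $\xi_1,\dots,\xi_m$ be the imbalances of the individual lanes in the core list. Condition on the committed lanes and on the zones of the endpoints in this list. The selection is then fixed, and the terms $\xi_j-P_l\xi_j$ are independent and centered. Therefore

$$\mathbb E\Big\|\sum_{j\text{ selected}}(\xi_j-P_l\xi_j)\Big\|\le\mathbb E\Big\|\sum_{j\le m}(\xi_j-P_l\xi_j)\Big\|\le2\,\mathbb E\Big\|\sum_{j\le m}\xi_j\Big\|=o(A_n).$$

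The second inequality holds because $P_l\xi_j$ is the conditional expectation of $\xi_j$. The last step is Lemma 1(c).

*Padding.* Condition on everything except the directions of the lanes in the padding list. Step 4 is then fixed, and the imbalances of these lanes are independent and symmetric. The expected norm of the selected padding is thus at most that of the whole list, which is $o(A_n)$. □

**Proof of Theorem 2** With probability tending to one, every padding list has enough short and long lanes. Every bundle then has total length in $[5m,5m+\sqrt2]$, which proves the claim about loaded mileage.

The committed lanes satisfy the assumptions of Section 4, because $m=o(n)$. In this proof we write $\mu_l$ for $\mu_l^\circ$ and build the fluxes from these lanes. By Lemmas 1(c) and 4, the final imbalance of Carrier $k$ differs by $o(A_n)$ in expected norm from

$$T_k=\mu_k-P_k\mu_k+\sum_lP_l(\lambda_{kl}\mu_l).$$

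This also holds when some pairs do not swap, with the shares modified as stated. Let $V=V_k^f+\sum_l\lambda_{kl}V_l^c$. By Lemma 2(a), it suffices to show that $\mathbb E\|T_k-\operatorname{div}V\|=O(\sqrt n)$.

Let $V_y^c$ be the coarse flux of $\delta_y$. From (1),

$$T_k-\operatorname{div}V=(\mu_k-S_\varepsilon\mu_k)+\sum_l\int\Delta_{l,y}\,d\mu_l(y),$$

where, with $\lambda=\lambda_{kl}$,

$$\Delta_{l,y}=(\lambda(y)-\mathbf 1_{l=k})(P_l-S_h)\delta_y+(\lambda(y)-\lambda)S_h\delta_y+\lambda S_1\delta_y-\nabla\lambda\cdot V_y^c .$$

Let $\|\cdot\|_*$ be the Hilbert norm dual to the Sobolev space $H^1(Q)$, so that $\|\cdot\|\le\sqrt3\,\|\cdot\|_*$. We claim that $\|\Delta_{l,y}\|_*\le C$.

The density $(P_l-S_h)\delta_y$ has integral zero, has $L^2$ norm $O(1/h)$, and is supported in a rectangle of diameter $O(h)$. Poincaré's inequality on that rectangle bounds the first term. The other three terms are bounded in $L^{3/2}(Q)$, the last because $|V_y^c(x)|\le C/|x-y|$. The embedding $H^1(Q)\subset L^3(Q)$ then proves the claim.

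The integrals $\int\Delta_{l,y}\,d\mu_l(y)$ are therefore sums of $O(n)$ independent, centered, bounded vectors in a Hilbert space. Their expected norm is $O(\sqrt n)$. Finally, $\|\mu_k-S_\varepsilon\mu_k\|\le2n_k\varepsilon=O(\sqrt n)$. □

### 5.3. Choosing the Shares

**Theorem 3.** *Let $1/2<\alpha<1$, $\beta=2\alpha-1$, and $\lambda_{kl}=\lambda_k$ for all $k,l$. The total empty mileage after PBE, divided by $A_n$, converges in $L^1$ to $\kappa\int G_\beta$. With probability tending to one, in whatever order the pairs meet, every swap lowers the total cost of each of its two parties by at least $cA_n$.*

**Proof** The first claim follows from Theorem 2 and (2).

Suppose that Carrier $k$ has swapped with a set $N$ of partners, and let $\Lambda=\sum_{l\in N}\lambda_l$. Since $\lambda_k^2f_l=\lambda_l^2f_k$, the coefficient of $\beta$ in the last term of Theorem 2 is

$$f_k\Big[(1-\Lambda)^2+\sum_{l\in N}\lambda_l^2\Big].$$

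A swap with a further partner $j$ lowers the bracket by

$$2\lambda_j(1-\Lambda-\lambda_j)\ge2\lambda_j\lambda_k>0 .$$

The empty mileage thus falls by a positive multiple of $A_n$, while the loaded mileage changes by at most $\sqrt2$. There are only finitely many triples $(k,N,j)$, so this holds for all of them simultaneously with probability tending to one. □

**Proof of Theorem 1** Lemmas 1(b) and 2(a) give the stand-alone limit with $b_l=d_l=\mathbf 1_{l=k}$, and the merged limit with $b_l=d_l=1$. Every optimal value in the theorem lies between the merged and stand-alone mileages.

If $\max\{\alpha,1/2\}<\alpha''<1$, then eventually $Ks\le n^{\alpha''}$. Lemma 3 with $\alpha''$ bounds both versions of the problem from below. If $1/2<\alpha'<\alpha$, then PBE with $\alpha'$ is eventually feasible for both versions, and Theorem 3 bounds them from above. Since $\int G_\beta$ is continuous in $\beta$, these bounds give convergence of the means for every $\alpha\in[0,1]$.

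Replacing one lane changes the empty mileage of every assignment by at most $2\sqrt2$. By the Efron–Stein inequality, the optimal value has variance $O(n)=o(A_n^2)$. This gives convergence in $L^1$. □

### 5.4. Two Identical Carriers

When $K=2$ and $f_1=f_2$, the square-root shares equal $1/2$. Theorem 1 gives $R(n^\alpha)/R(0)\to\sqrt{3/2-\alpha}$ in probability for $1/2\le\alpha\le1$. Table 1 evaluates this limit.

**Table 1** Limiting value of an exchange budget of $n^\alpha$ lanes

| $\alpha$ | $\le0.5$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Empty mileage relative to stand-alone | 1 | 0.949 | 0.894 | 0.837 | 0.775 | 0.707 |
| Share of merger savings realized | 0% | 18% | 36% | 56% | 77% | 100% |

Theorem 2 also shows why the shares must be agreed in advance. If Carrier A passes on a constant share $a$ and Carrier B a constant share $b$, the limiting relative empty mileage of Carrier A is

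$$\sqrt{1-\beta+\beta\big((1-a)^2+b^2\big)} .$$

In this limiting game, passing on everything is a dominant strategy. When both carriers do so, the savings vanish. Thus PBE benefits every participant, but it is not strategy-proof. In this model, carriers can do without information about each other's lanes provided that they agree on how much imbalance to give away.

All of these statements are first-order limits. They make no prediction for small instances, and they leave open whether the lane-by-lane mechanisms of Özener et al. attain the curve.

## Appendix. Proof of Lemma 2

### A.1. The Gaussian Problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $W$ be standard Gaussian white noise on $(0,1]\times\mathbb T$, with the first coordinate regarded as time. Write

$$W(I,\varphi)=\int_{I\times\mathbb T}\varphi(\omega)\,dW,\qquad J=W\big((0,1],e/2\pi\big).$$

The symbol $\perp$ denotes rotation by $90^\circ$. An *elementary gradient* is a finite sum of terms

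$$\Phi(X)\,W(I,\,ae+\varphi'e^\perp),\qquad I=(t,t']. \tag{3}$$

Here $a\in\mathbb R$, $\varphi$ is smooth on $\mathbb T$, and $\Phi$ is a smooth bounded scalar function with bounded gradient. The argument $X$ is a finite list of variables $W(I',\psi)$ with $I'\subset(0,t]$ an interval and $\psi$ smooth.

**Lemma 5.** *There is $\kappa>0$ such that for every $\delta\in(0,1)$ there are elementary gradients $Y,Y'$ with*

$$\mathbb E|J+Y^\perp|\le\kappa+\delta,\qquad \mathbb E\,Y'\cdot J\ge\kappa-\delta,\qquad \mathbb E(|Y'|-1)_+^4\le\delta^4 .$$

**Proof** Let $\mathcal H\subset L^2(\mathbb T;\mathbb R^2)$ be the closure of the fields $ae+\varphi'e^\perp$. It consists of the fields with constant radial component and mean-zero tangential component. Rotation by $90^\circ$ maps $\mathcal H$ onto its orthogonal complement.

Let $\mathcal G$ be the space of Itô integrals of square-integrable predictable $\mathcal H$-valued processes. By the martingale representation theorem, the space of centered square-integrable $W$-measurable random vectors is the orthogonal sum of $\mathcal G$ and its rotation. Define

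$$\kappa=\inf_{Y\in\mathcal G}\mathbb E|J+Y^\perp| .$$

By the Hahn–Banach theorem in $L^1$, there is a random vector $\Pi$ with $|\Pi|\le1$, $\mathbb E\,\Pi\cdot J=\kappa$, and $\mathbb E\,\Pi\cdot Y^\perp=0$ for all $Y\in\mathcal G$. The map $W\mapsto-W$ preserves $\mathcal G$ and reverses $J$. We may therefore replace $\Pi$ by its odd part. It is then centered, so $\Pi\in\mathcal G$.

Elementary gradients are dense in $\mathcal G\cap L^q$ for $q=2,4$. Indeed, by the Burkholder–Davis–Gundy inequalities, it suffices to approximate the integrand in $L^q(\Omega;L^2(dt;\mathcal H))$. Bounded step processes with finitely many directions $ae+\varphi'e^\perp$ are dense among the predictable processes in that space. A bounded coefficient measurable at time $t$ is in turn an $L^q$ limit of functions $\Phi(X)$.

Choose $Y$ close in $L^2$ to a near minimizer, and $Y'$ within $\delta$ of $\Pi$ in $L^4$. Since $\mathbb E|J|^2=1/2\pi$, the three inequalities follow.

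Finally, stop the planar Brownian motion $t\mapsto W((0,t],e/2\pi)$ when it reaches the unit circle. Its value $\Pi_0$ at time one lies in $\mathcal G$. Hence, for every $Y\in\mathcal G$,

$$\mathbb E|J+Y^\perp|\ge\mathbb E\,\Pi_0\cdot J=\mathbb E|\Pi_0|^2>0. \qquad\square$$

### A.2. From Gaussian Variables to Functions on the Square

Now take independent noises $W_1,\dots,W_K$. We allow each noise variable in (3) to come from any of them. Their empirical counterparts are

$$\widehat W_l(I,\varphi)(x)=\frac{g_{I,\varphi}\star\mu_l(x)}{A_n\sqrt{f_l(x)}} .$$

**Lemma 6.** *To each term (3) one can associate random smooth functions $u=u_n$ on $Q$ with the following properties.*

*(a) $|u|\le Cr(t)$ deterministically.*

*(b) For each finite $q$, uniformly in $x$, $u(x)\to0$ in $L^q$ and $\nabla u(x)$ is bounded in $L^q$.*

*(c) For each interior point $x$, $\nabla u(x)$ converges in law to the term. The convergence is joint for finitely many terms and finitely many variables $\widehat W_l(I,\varphi)(x)$, whose limits are $W_l(I,\varphi)$.*

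**Proof** The kernel $g_{I,\varphi}$ has supremum $O(\sqrt n)$, $L^1$ norm $O(1)$, and $L^2$ norm $O(\sqrt{\log n})$. By Lemma 1(a), the variables $\widehat W_l$ are uniformly bounded in every $L^q$.

Fix an interior point $x$. Mirror images stay at a positive distance from $x$, and $f_l$ is Lipschitz. Polar integration then shows that

$$\operatorname{Cov}\big(g_{I,\varphi}\star\mu_l(x),\,g_{I',\psi}\star\mu_l(x)\big)=2n_l\Big[\frac{f_l(x)}{w_l}\,\frac{\log n}{2}\,|I\cap I'|\int_{\mathbb T}\varphi\psi+O_x(1)\Big].$$

The individual summands are $O(\sqrt n)=o(A_n)$, and different carriers are independent. Lindeberg's theorem gives the joint convergence of the $\widehat W_l$ to the $W_l$.

Consider a term (3) whose last factor comes from $W_l$. Define the smooth kernel

$$\gamma(z)=\varphi(\omega)\chi_I(|z|)-a\int_{|z|}^\infty\chi_I(v)\,\frac{dv}{v} .$$

It vanishes for $|z|\ge r(t)$. Elsewhere it is bounded both by $C(1+\log(r(t)/|z|))$ and by $C\log n$. Hence $\|\gamma\|_2\le Cr(t)$. Since $t<1$, also $\|\gamma\|_\infty\le C\sqrt n\,r(t)$. Moreover,

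$$\nabla\gamma=g_{I,\,ae+\varphi'e^\perp}+\varphi\,\chi_I'\,e ,$$

and the last kernel has $L^2$ norm $O(1)$ and supremum $O(\sqrt n)$.

Put $U=\gamma\star\mu_l/(A_n\sqrt{f_l})$. Lemma 1(a) gives, in every $L^q$ and uniformly in $x$,

$$U/r(t)\to0,\qquad \nabla U-\widehat W_l(I,ae+\varphi'e^\perp)\to0. \tag{4}$$

Let $\widehat X$ be the empirical counterpart of $X$. The gradients of its kernels have $L^2$ norm $O(1/r(t))$ and supremum $O(1/r(t)^2)$. By Lemma 1(a), $r(t)\nabla\widehat X$ is uniformly bounded in every $L^q$. Define

$$u=\Phi(\widehat X)\,r(t)\tanh\big(U/r(t)\big).$$

Property (a) is immediate, and $u(x)\to0$ in $L^q$ by (4). Differentiating,

$$\nabla u=\Phi(\widehat X)\operatorname{sech}^2\!\big(U/r(t)\big)\nabla U+\tanh\big(U/r(t)\big)\,r(t)\nabla\big[\Phi(\widehat X)\big].$$

By (4) and Hölder's inequality, this equals $\Phi(\widehat X)\widehat W_l(I,ae+\varphi'e^\perp)+o(1)$ in every $L^q$, uniformly in $x$. Properties (b) and (c) follow. □

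The *lift* of an elementary gradient is the sum of the functions associated with its terms.

### A.3. Enforcing the Lipschitz Constraint

We use the following scalar form of sharp gradient truncation (compare Müller 1999).

**Lemma 7.** *For $u\in C^1(Q)$ and $0<\eta<1$, let*

$$\tilde u(x)=\min_{y\in Q}\{u(y)+(1+\eta)|x-y|\}.$$

*Then $\tilde u$ is $(1+\eta)$-Lipschitz, the map $u\mapsto\tilde u$ does not increase uniform distances, and*

$$\operatorname{area}\{\tilde u\ne u\}\le C\eta^{-6}\int_Q(|\nabla u|-1)_+^4 .$$

**Proof** The first two claims follow from the definition. Let $g=(|\nabla u|-1)_+$, extended by zero outside $Q$, and let $M$ be the Hardy–Littlewood maximal function of $g^4$.

Take $x,y\in Q$ at distance $d>0$. Let $E$ be the set of points of $Q$ within $\eta d/4$ of their midpoint. Its area is at least $c\eta^2d^2$. For $z\in E$, integration along the path from $x$ through $z$ to $y$ gives

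$$|u(x)-u(y)|\le(1+\eta/2)d+\int_{[x,z]}g+\int_{[y,z]}g .$$

For $0<v\le1$, the sets $x+v(E-x)$ and $y+v(E-y)$ have area at least $cv^2\eta^2d^2$ and lie within distance $d$ of $x$. By Hölder's inequality, the average of $g$ over either set is at most $C(v\eta)^{-1/2}M(x)^{1/4}$. Averaging over $z$ and integrating over $v$, we obtain

$$|u(x)-u(y)|\le d\big(1+\eta/2+C\eta^{-1/2}M(x)^{1/4}\big).$$

Thus $\tilde u(x)=u(x)$ whenever $M(x)\le c\eta^6$. The weak $L^1$ maximal inequality completes the proof. □

### A.4. Completion of the Proof

**A change of time.** By Lemma 6, at each interior point $x$ the vector $V(x)/A_n$ converges in law to

$$J^x=\sum_l\sqrt{f_l(x)}\,\Big[b_l(x)W_l\big((0,\beta],e/2\pi\big)+d_l(x)W_l\big((\beta,1],e/2\pi\big)\Big].$$

With all coefficients evaluated at a point $x\in Q$, consider the noise

$$\sum_l\sqrt{f_l}\,\frac{b_l}{\varrho}\,W_l\ \text{ at times in }(0,\beta],\qquad \sum_l\sqrt{f_l}\,\frac{d_l}{\varrho}\,W_l\ \text{ at times in }(\beta,1].$$

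Put $\tau=\beta\sum_lf_lb_l^2/\varrho^2<1$. The two intensities are $\tau/\beta$ and $(1-\tau)/(1-\beta)$. Mapping the two time intervals linearly onto $(0,\tau]$ and $(\tau,1]$ therefore produces a standard noise $W^x$. If $\tau=0$, the first part is absent. The vector $J$ of the noise $W^x$ is $J^x/\varrho(x)$.

Split all intervals in an elementary gradient of $W^x$ at $\tau$. It then becomes an elementary gradient of $W_1,\dots,W_K$ with the following property.

> (∗) Each term either starts at a time $t\ge\beta$ or lies within $(0,\beta]$. The terms of the second kind depend on $V$ only through the ratios $b_l(x)/\varrho(x)$.

Fix $\delta\in(0,1)$ and take $Y,Y'$ from Lemma 5. Choose a finite smooth partition of unity $(\zeta_i)$ on $Q$ and points $x_i$ such that

$$\|J^x-J^{x_i}\|_{L^2}\le\delta,\qquad|\varrho(x)-\varrho(x_i)|\le\delta\qquad(x\in\operatorname{supp}\zeta_i).$$

Let $Y_i,Y_i'$ be $Y,Y'$ evaluated on $W^{x_i}$, and let $u_i,u_i'$ be their lifts.

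In the limits below, Lemma 6(b) removes the terms in which a cutoff function is differentiated. The uniform moment bounds allow us to pass to the limit under $\mathbb E$ and then under $\int_Q$. Constants written as $C$ are now also independent of $\delta$.

**Upper bound.** Let $0\le\zeta\le1$ be smooth and supported in the interior of $Q$. Put $u=\zeta\sum_i\zeta_i\varrho(x_i)u_i$. For every Lipschitz $p$, we have $\int\nabla p\cdot(\nabla u)^\perp=0$. Since $V$ is tangent to $\partial Q$, it follows that

$$\|\operatorname{div}V\|\le\int\big|V+A_n(\nabla u)^\perp\big| .$$

Let $n\to\infty$ and then $\zeta\uparrow1$. By convexity,

$$\limsup_n\frac{\mathbb E\|\operatorname{div}V\|}{A_n}\le\int\sum_i\zeta_i(x)\,\mathbb E\big|J^x+\varrho(x_i)Y_i^\perp\big|\,dx\le\kappa\int\varrho+C\delta. \tag{5}$$

**Lower bound.** Now put $u=\sum_i\zeta_iu_i'$. Jointly with $V(x)/A_n$, its gradient converges in law to $Y^x=\sum_i\zeta_i(x)Y_i'$. Lemma 5 and convexity give

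$$\mathbb E(|Y^x|-1)_+^4\le\delta^4,\qquad\|Y^x\|_{L^4}\le2,\qquad\mathbb E\,Y^x\cdot J^x\ge\kappa\varrho(x)-C\delta .$$

Apply Lemma 7 with $\eta=\delta^{1/3}$. Then

$$\limsup_n\mathbb E\operatorname{area}\{\tilde u\ne u\}\le C\delta^2 .$$

The gradients of $u$ and $\tilde u$ agree almost everywhere on $\{\tilde u=u\}$, and $|\nabla\tilde u|\le2$. Hölder's inequality with exponents $2,4,4$ therefore yields

$$\limsup_n\frac1{A_n}\mathbb E\int|\nabla\tilde u-\nabla u|\,|V|\le C\delta .$$

The function $p=-\tilde u/(1+\eta)$ is 1-Lipschitz. Integration by parts gives

$$\liminf_n\frac1{A_n}\mathbb E\int p\operatorname{div}V\ge\kappa\int\varrho-C\delta^{1/3}. \tag{6}$$

**Part (a).** Since $\delta$ is arbitrary, (5) and (6) give convergence of the mean. Replacing one lane changes $V$ by $O(1)$ in $L^1(Q)$, and hence changes $\|\operatorname{div}V\|$ by $O(1)$. The Efron–Stein inequality bounds the variance by $O(n)=o(A_n^2)$.

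**Part (b).** Carry out the lower-bound construction for $V^1,\dots,V^K$ with the same $Y'$, the same partition of unity, and the same points $x_i$. Call the resulting functions $u^1,\dots,u^K$.

By (∗) and the hypothesis on the ratios, the terms lying within $(0,\beta]$ are identical for all $k$, and so are their lifts. Every other term starts at a time $t\ge\beta$. By Lemma 6(a), its lift is bounded by $C_\delta r(t)\le C_\delta h$. Thus $\sup_Q|u^k-u^1|\le C_\delta h$.

By Lemma 7, the functions $p_k=-\widetilde{u^k}/(1+\eta)$ satisfy the same bound. Each also satisfies (6). Since $\delta$ can be taken arbitrarily small, this proves (b). □
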